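# Sharp Error Bounds for Discretized Kantorovich Balls on Convex Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario methods for two-stage distributionally robust optimization replace a Kantorovich ball by those of its members that are supported on a finite scenario set. When the centre is supported on the scenarios, the Hausdorff distance between the two sets is known to be at most twice the covering radius of the scenarios. We ask for the best constant when the support set is compact and convex. For the Euclidean norm it is 1 on the line, and in every dimension $d\ge2$ it is
$$\kappa=\frac{3+11\sqrt{17}}{16}\sqrt{\sqrt{17}-4}=1.06035\ldots$$
We also obtain the optimal Euclidean bound for balls with different centres and radii. For $d\ge2$, enlarging the discrete radius by $\sqrt2-1$ covering radii brings the constant down to 1, and no smaller multiple does. For a general norm, the constant 2 is optimal exactly when the unit ball has a parallelogram as a central section. Finally, we find the best constants for Euclidean Wasserstein balls of higher order, and sharp bounds on the optimal value for losses that are Lipschitz in the Euclidean norm.

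**Key Words.** Distributionally robust optimization, Kantorovich ball, discrete approximation, covering radius, sharp constant, modulus of smoothness

## 1 Introduction

This paper concerns the two-stage distributionally robust optimization (DRO) problem
$$\min_{x\in X}\ \sup_{Q\in B(P,r)}\ \mathbb E_Q[f(x,\xi)+v(x,\xi)], \tag{1.1}$$
in which $X$ is compact, $\xi$ takes values in a compact set $\Xi\subset\mathbb R^d$, and
$$v(x,\xi):=\min_y\{g(x,y,\xi):h(x,y,\xi)\le0\} \tag{1.2}$$
is the recourse cost. The ambiguity set
$$B(P,r):=\{Q\in\mathscr P(\Xi):\mathsf{dl}_K(Q,P)\le r\}$$
is a ball of probability measures in the Kantorovich metric.

Decomposition algorithms such as those of [2, 12] need finitely many scenarios. One therefore chooses a finite set $\Xi_N\subset\Xi$ and a centre $P_N\in\mathscr P(\Xi_N)$, and works with
$$B_N(P_N,r):=B(P_N,r)\cap\mathscr P(\Xi_N).$$
The quality of the scenarios is measured by the covering radius $\beta_N:=\max_{\xi\in\Xi}\operatorname{dist}(\xi,\Xi_N)$.

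Liu, Pichler and Xu [5] quantified such discretizations for moment conditions, and Liu, Yuan and Zhang [6] treated moment conditions and Wasserstein balls. Building on Pichler and Xu [11], Chen, Sun and Xu [2, Theorem 3.2] proved the Hausdorff distance estimate
$$\mathbb H\big(B(P,r_1),B_N(P_N,r_2)\big)\le \mathsf{dl}_K(P,P_N)+2\beta_N+|r_1-r_2|. \tag{1.3}$$
One $\beta_N$ pays for rounding a measure to the scenarios. The other pays for returning to the ball, which the rounded measure may have left. The same factor 2 appears in the recent grid bound of Meza [7, Appendix C.3]. If $P_N$ is the Voronoi projection of $P$, that is, its image under a nearest-scenario map, then (1.3) gives $3\beta_N+|r_1-r_2|$; see [2, Theorem 3.3].

Example 3.2 of [2], set on an interval, is offered to show that the factor 2 is tight. However, it only evaluates an upper estimate, and the true distance in that example is $\beta_N$ (Example 4.1 below). The factor 2 is indeed tight if arbitrary nonconvex supports are allowed (Example 4.2). This leaves a question for the usual supports, such as boxes, polytopes and ellipsoids: *how much does it cost to stay inside the ball?*

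For compact convex $\Xi$ we prove the following.

- For the Euclidean norm, we replace (1.3) by the best possible bound in terms of $\beta_N$, $\mathsf{dl}_K(P,P_N)$ and $r_1-r_2$. For $d\ge2$, the constants 2 and 3 become $\kappa=1.06035\ldots$ and a number between $1.577$ and $1.58$. For $d=1$ they become $1$ and $5/4$. With equal centres and radii, we also identify the Hausdorff distance of every individual instance within the factor $\kappa$.

- For a general norm with $d\ge2$, the best constant exceeds $1.02$. It equals 2 exactly when the unit ball has a parallelogram as a central section, as it does for $\ell_1$ and $\ell_\infty$. For Euclidean Wasserstein balls of order $p$, with the error measured in the same metric, we determine the best constant, explicitly when $p\ge2$.

- For losses that are Lipschitz in $\xi$ in the Euclidean norm, we give sharp bounds on the optimal value of (1.1). With equal centres and radii, we also give a sharp certificate based on the multiplier of the discretized problem.

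Our starting point is the Lagrangian relaxation of the transport budget, which is standard in Wasserstein DRO [1, 3, 8]. Splitting a point among grid points by a linear program is the idea of the dual quantization of Pagès and Wilbertz [10], where the constraint preserves the mean. The new step is to show that a large error forces the scenarios to avoid an oval of a specific shape. The best Euclidean constant is then determined by the largest ball in that oval.

Section 2 carries out this reduction. Section 3 contains the main results, and Section 4 gives examples.

## 2 A decomposition of the discretization error

### 2.1 Preliminaries

Unless stated otherwise, $\Xi$ is compact, convex and not a singleton, and $P_N\in\mathscr P(\Xi_N)$. In this section $\|\cdot\|$ is any norm on $\mathbb R^d$.

The distance $\mathsf{dl}_K(P,Q)$ is the least value of $\mathbb E\|\xi-\eta\|$ over couplings of $P$ and $Q$. Equivalently, it is the supremum of $\mathbb E_PF-\mathbb E_QF$ over 1-Lipschitz functions $F$. For sets of measures, put
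$$\mathbb D(\mathcal C,\mathcal C'):=\sup_{Q\in\mathcal C}\inf_{Q'\in\mathcal C'}\mathsf{dl}_K(Q,Q'),\qquad \mathbb H(\mathcal C,\mathcal C'):=\max\{\mathbb D(\mathcal C,\mathcal C'),\mathbb D(\mathcal C',\mathcal C)\}.$$
The dual formula gives
$$\mathsf{dl}_K\big((1-s)P+sQ,P\big)=s\,\mathsf{dl}_K(Q,P),\qquad 0\le s\le1. \tag{2.1}$$
Hence the finitely supported members of $B(P_N,r)$ are dense in it: take a finitely supported approximation and, if necessary, mix it with $P_N$.

Define
$$\alpha_N(r):=\sup_{Q\in B(P_N,r)}\mathbb E_Q[\operatorname{dist}(\xi,\Xi_N)]\ \le\ \min\{r,\beta_N\}. \tag{2.2}$$
This is the rounding error when the rounded measure is free to leave the ball. In particular,
$$\mathbb D\big(B(P_N,r),\mathcal C\big)\ge\alpha_N(r)\quad\text{for every }\mathcal C\subset\mathscr P(\Xi_N). \tag{2.3}$$

### 2.2 Empty ovals

For $\lambda\in[0,1]$, $\xi\in\Xi_N$ and $\eta\in\Xi$, let
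$$t_\lambda(\xi,\eta):=\min_{\zeta\in\Xi_N}\big\{\|\zeta-\eta\|+\lambda(\|\zeta-\xi\|-\|\eta-\xi\|)\big\}. \tag{2.4}$$
This is the cost of rounding $\eta$ when extra transport from $\xi$ is charged at the price $\lambda$. For a unit vector $e$ and $0<\lambda<1$, define the oval
$$O_\lambda(e):=\{z\in\mathbb R^d:\|z\|+\lambda\|z-e\|<1\}.$$
Call a function $k$ on $[0,1]$ *admissible* if $k(0)=1$, $k(1)=0$, $k>0$ on $(0,1)$, and every $O_\lambda(e)$ contains an open ball of radius $(1-\lambda)/k(\lambda)$ centred on the segment $[0,e]$.

**Lemma 2.1 (Empty oval)** *Let $k$ be admissible. For all $\lambda\in[0,1]$, $\xi\in\Xi_N$ and $\eta\in\Xi$, there is $w\in[\xi,\eta]$ with*
$$t_\lambda(\xi,\eta)\le k(\lambda)\operatorname{dist}(w,\Xi_N).$$

**Proof.** Write $t=t_\lambda(\xi,\eta)$ and $D=\|\xi-\eta\|$. The choice $\zeta=\xi$ gives $t\le(1-\lambda)D$. If $\lambda=0$ or $t\le0$, take $w=\eta$.

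Otherwise $0<\lambda<1$ and $\ell:=t/(1-\lambda)\in(0,D]$. Put $e=(\xi-\eta)/D$ and $\xi'=\eta+\ell e$. For every $\zeta\in\Xi_N$, the triangle inequality gives $\|\zeta-\xi\|-D\le\|\zeta-\xi'\|-\ell$. Therefore
$$\|\zeta-\eta\|+\lambda\|\zeta-\xi'\|\ge t+\lambda\ell=\ell .$$
Thus $\eta+\ell\,O_\lambda(e)$ contains no scenario. By admissibility it contains a ball of radius $\ell(1-\lambda)/k(\lambda)=t/k(\lambda)$ with centre $w\in[\eta,\xi']$. ■

**Proposition 2.1** *Let $k$ be admissible and $R,r\ge0$. Then*
$$\mathbb D\big(B(P_N,R),B_N(P_N,r)\big)\le\sup_{0\le\lambda\le1}\{k(\lambda)\alpha_N(R)+\lambda(R-r)\}.$$

**Proof.** It suffices to treat a finitely supported $Q\in B(P_N,R)$. Let $\sum_jm_j\delta_{(\xi_j,\eta_j)}$ be an optimal coupling of $P_N$ and $Q$. Consider the linear program, with $\zeta$ ranging over $\Xi_N$,
$$\min_{q\ge0}\ \sum_{j,\zeta}q_{j\zeta}\|\zeta-\eta_j\|\quad\text{s.t.}\quad\sum_\zeta q_{j\zeta}=m_j\ \ \forall j,\qquad\sum_{j,\zeta}q_{j\zeta}\|\zeta-\xi_j\|\le r.$$
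It is feasible, since the mass $m_j$ may be placed at $\xi_j$. Every feasible $q$ defines a measure $\sum_{j,\zeta} q_{j\zeta}\delta_\zeta\in B_N(P_N,r)$. Hence the optimal value $V$ bounds the distance from $Q$ to $B_N(P_N,r)$.

By linear programming duality,
$$V=\max_{\lambda\ge0}\Big\{\sum_jm_j\min_\zeta\big(\|\zeta-\eta_j\|+\lambda\|\zeta-\xi_j\|\big)-\lambda r\Big\}.$$
For $\lambda\ge1$ the inner minimum equals $\|\xi_j-\eta_j\|$, so some $\lambda\in[0,1]$ is optimal. For this $\lambda$,
$$V\le\sum_jm_jt_\lambda(\xi_j,\eta_j)+\lambda(R-r).$$
Take $w_j\in[\xi_j,\eta_j]$ from Lemma 2.1. Convexity gives $w_j\in\Xi$. Since $\|w_j-\xi_j\|\le\|\eta_j-\xi_j\|$, the measure $\sum_jm_j\delta_{w_j}$ belongs to $B(P_N,R)$. Consequently
$$\sum_jm_jt_\lambda(\xi_j,\eta_j)\le k(\lambda)\alpha_N(R), \tag{2.5}$$
which proves the claim. ■

Conversely, removing an oval from a fine scenario set produces a large error.

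**Lemma 2.2 (Extremal scenario sets)** *Let $U$ be an open set with $O_\lambda(e)\subset U\subset\{\|z\|<1\}$ that contains no ball of radius greater than $\rho$. Let $0<\epsilon<1$, $R\ge1$ and $r\ge0$. Then there are a closed ball $\Xi$, a finite set $\Xi_N\subset\Xi\setminus U$ and $Q\in\mathscr P(\Xi)$ such that:*

*(i) $\beta_N\le\rho+\epsilon$, and $\Xi_N$ contains $e$ and $(1+r)e$;*

*(ii) $Q$ is supported on $\{se:s\le0\}$, and $\mathsf{dl}_K(Q,\delta_e)=R$;*

*(iii) the 1-Lipschitz function $F_\lambda(z):=\max\{\lambda\|z-e\|,\,1-\|z\|\}$ satisfies*
$$\mathbb E_QF_\lambda-\mathbb E_{Q'}F_\lambda\ge(1-\epsilon)(1-\lambda)+\lambda(R-r)\quad\text{for all }Q'\in B_N(\delta_e,r). \tag{2.6}$$

**Proof.** Let $\Xi=\{\|z\|\le M\}$ with $M\ge\max\{1+r,(R-1)/\epsilon\}$. Let $\Xi_N$ be a finite $\epsilon$-net of $\Xi\setminus U$ containing $e$ and $(1+r)e$. Every point of $U$ is within $\rho$ of $\partial U\subset\Xi\setminus U$, so (i) holds.

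The measure $Q=(1-m)\delta_0+m\delta_{-Me}$, with $m=(R-1)/M\le\epsilon$, satisfies (ii). Outside $O_\lambda(e)$ we have $F_\lambda(z)=\lambda\|z-e\|$, while $F_\lambda(0)=1$. Thus $\mathbb E_{Q'}F_\lambda\le\lambda r$ and $\mathbb E_QF_\lambda=\lambda R+(1-m)(1-\lambda)$. ■

## 3 Discrete approximation of the Kantorovich ball

### 3.1 The Euclidean norm

For $d=1$ put $k(\lambda):=1-\lambda^2$. For $d\ge2$ put
$$k(\lambda):=\frac{(2c+1)^2(2c-1)}{2c^2}\sqrt{\frac{1-c}{1+c}},\qquad c:=\frac{\lambda+\sqrt{\lambda^2+8}}4. \tag{3.1}$$
In both cases $k$ is continuous on $[0,1]$, with $k(0)=1$ and $k(1)=0$. Define
$$\Phi(\tau):=\max_{0\le\lambda\le1}\{k(\lambda)+\lambda\tau\},\qquad\tau\in\mathbb R.$$
This function is nondecreasing, 1-Lipschitz and at least 1.

**Lemma 3.1 (The largest ball in the oval)** *Let the norm be Euclidean, $0<\lambda<1$, and $\rho:=(1-\lambda)/k(\lambda)$. Then $O_\lambda(e)$ contains an open ball of radius $\rho$ centred on $[0,e]$. In particular, $k$ is admissible. The set*
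$$U_\lambda:=O_\lambda(e)\cup\{z:\|z-(1-\rho)e\|<\rho\}$$
*lies in the open unit ball and contains no ball of radius greater than $\rho$. If $d\ge2$, then also*
$$k(\lambda)^2\le\frac{1-\lambda}{1+\lambda}(1+u)^2\Big(1+\frac{\lambda^2}u\Big)\quad\text{for all }u>0. \tag{3.2}$$

**Proof.** For $d=1$ and $e=1$, both $O_\lambda(e)$ and $U_\lambda$ equal the interval $\big(-\frac{1-\lambda}{1+\lambda},1\big)$. Its centre is $\lambda/(1+\lambda)$ and its half-length is $1/(1+\lambda)=\rho$.

Let $d\ge2$. Since $\lambda=2c-1/c$, we have
$$1-\lambda=\frac{(1-c)(2c+1)}c,\qquad 1-\lambda^2=\frac{(1-c^2)(4c^2-1)}{c^2},\qquad \rho=\frac{2c\sqrt{1-c^2}}{4c^2-1}.$$

*Step 1: inscribed balls.* Let $u>0$ and $s=u/(1+u)$. Stewart's identity reads
$$(1-s)\|z\|^2+s\|z-e\|^2=\|z-se\|^2+s(1-s). \tag{3.3}$$
By the Cauchy–Schwarz inequality,
$$(\|z\|+\lambda\|z-e\|)^2\le\Big(\frac1{1-s}+\frac{\lambda^2}s\Big)\big(\|z-se\|^2+s(1-s)\big).$$
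The right side is less than 1 exactly when
$$\|z-se\|^2<\frac{1-\lambda^2}{(1+u)^2(1+\lambda^2/u)}. \tag{3.4}$$
So the ball (3.4) lies in the oval. For $u=\lambda/(2c)$ we have $1+u=(4c^2-1)/(2c^2)$ and $1+\lambda^2/u=4c^2-1$, and its radius is $\rho$. In particular $\rho\le1$, so $U_\lambda$ lies in the open unit ball.

*Step 2: the width.* Let $z\in O_\lambda(e)$ and $b=\|z-e\|>0$, and let $\varphi$ be the angle between $z-e$ and $-e$. Then
$$1+b^2-2b\cos\varphi=\|z\|^2<(1-\lambda b)^2,\qquad\text{so}\qquad b<\frac{2(\cos\varphi-\lambda)}{1-\lambda^2}.$$
(The bounding curve is the inner loop of a limaçon of Pascal.) The distance from $z$ to the axis $\mathbb Re$ is $b\sin\varphi$. On $[0,\pi]$, the function $\sin\varphi(\cos\varphi-\lambda)$ is largest when $\cos\varphi=c$. Hence
$$b\sin\varphi\le\frac{2\sqrt{1-c^2}\,(c-\lambda)}{1-\lambda^2}=\rho .$$
Thus $U_\lambda$ lies in the cylinder of radius $\rho$ around the axis, and it contains no larger ball. Applying this to the balls (3.4) gives (3.2). ■

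The next lemma is a calculation in one variable, which is given in the appendix.

**Lemma 3.2** *If $d=1$, then $\Phi(\tau)=1$ for $\tau\le0$, and $\Phi(1)=5/4$. If $d\ge2$, then*
$$\Phi(0)=\kappa:=\frac{3+11\sqrt{17}}{16}\sqrt{\sqrt{17}-4},\qquad1.577<\Phi(1)<1.58,$$
*and $\Phi(\tau)=1$ if and only if $\tau\le1-\sqrt2$.*

We can now state the main estimate.

**Theorem 3.1 (Discretization error of a Euclidean Kantorovich ball)** *Let $\Xi$ be compact and convex, and let the norm be Euclidean. Let $P\in\mathscr P(\Xi)$, $P_N\in\mathscr P(\Xi_N)$, $r_1,r_2\ge0$ and $\Delta:=\mathsf{dl}_K(P,P_N)$. Then*
$$\mathbb D\big(B(P,r_1),B_N(P_N,r_2)\big)\le\beta_N\,\Phi\Big(\frac{\Delta+r_1-r_2}{\beta_N}\Big), \tag{3.5}$$
$$\mathbb D\big(B_N(P_N,r_2),B(P,r_1)\big)\le(\Delta+r_2-r_1)_+. \tag{3.6}$$

**Proof.** We have $B(P,r_1)\subset B(P_N,r_1+\Delta)$. Hence (3.5) follows from Proposition 2.1, Lemma 3.1 and (2.2).

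For (3.6) we use the mixing argument of [2, 11]. Let $Q'\in B_N(P_N,r_2)$ and $R:=\mathsf{dl}_K(Q',P)\le\Delta+r_2$. If $R\le r_1$, then $Q'\in B(P,r_1)$. Otherwise, by (2.1), the measure $(r_1/R)Q'+(1-r_1/R)P$ lies in $B(P,r_1)$ at distance $R-r_1$ from $Q'$. ■

**Corollary 3.1** *In the setting of Theorem 3.1, the following hold for every $r\ge0$.*

*(i) With equal centres and radii,*
$$\alpha_N(r)\le\mathbb H\big(B(P_N,r),B_N(P_N,r)\big)\le\kappa\,\alpha_N(r)\le\kappa\beta_N .$$
*If $d=1$, the Hausdorff distance equals $\alpha_N(r)$.*

*(ii) If $P_N$ is a Voronoi projection of $P$, then*
$$\mathbb H\big(B(P,r_1),B_N(P_N,r_2)\big)\le\Phi(1)\beta_N+|r_1-r_2|.$$

*(iii) If $\sqrt2-1\le\theta\le1$, then*
$$\mathbb H\big(B(P_N,r),B_N(P_N,r+\theta\beta_N)\big)\le\beta_N,$$
$$\mathbb H\big(B(P_N,r),B_N(P_N,r+\theta\alpha_N(r))\big)=\alpha_N(r).$$

**Proof.** Let $a$ be $\alpha_N(r)$ or $\beta_N$, and let $\theta\ge0$. Proposition 2.1 and (3.6) give
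$$\mathbb H\big(B(P_N,r),B_N(P_N,r+\theta a)\big)\le a\max\{\Phi(-\theta),\theta\}.$$
Together with (2.3) and Lemma 3.2, this proves (i) and (iii). Part (ii) follows from Theorem 3.1, because $\Delta\le\beta_N$ and $\Phi$ is nondecreasing, 1-Lipschitz and at least 1. ■

By (2.3), the last discrete ball in (iii) is a best approximation of $B(P_N,r)$ among *all* sets of measures supported on $\Xi_N$.

The next theorem shows that the bounds cannot be improved, even when the scenario spacing is much smaller than the radius.

**Theorem 3.2 (Sharpness)** *Let the norm be Euclidean and $d\ge1$. Fix $\beta>0$, $\Delta\ge0$, $\gamma\in\mathbb R$ and $\epsilon>0$. For every sufficiently large $r_1$, with $r_2=r_1-\gamma$, there are a closed ball $\Xi$, a scenario set with $\beta_N\le\beta$, and centres with $\mathsf{dl}_K(P,P_N)=\Delta$, such that*
$$\mathbb D\big(B(P,r_1),B_N(P_N,r_2)\big)\ge\beta\,\Phi\Big(\frac{\Delta+\gamma}\beta\Big)-\epsilon,$$
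*and (3.6) is an equality. If $\Delta<\beta$, then $P_N$ can be taken to be the Voronoi projection of $P$.*

**Proof.** Choose $\lambda\in(0,1)$, $\beta'\in(0,\beta)$ and $\epsilon'\in(0,1)$ with
$$(1-\epsilon')k(\lambda)\beta'+\lambda(\Delta+\gamma)\ge\beta\,\Phi\Big(\frac{\Delta+\gamma}\beta\Big)-\epsilon. \tag{3.7}$$
If $\Delta<\beta$, take also $\beta'>\Delta$. Choose the unit of length so that $\beta'=\rho=(1-\lambda)/k(\lambda)$, and decrease $\epsilon'$ until $\rho+\epsilon'\le\beta$.

Suppose that $r_1\ge1$ and $r_2\ge0$. Apply Lemma 2.2 with $U=U_\lambda$, accuracy $\epsilon'$, $R=r_1+\Delta$ and $r=r_2$. Set $P_N=\delta_e$ and
$$P=\begin{cases}\delta_{(1-\Delta)e},&\Delta<\beta,\\ (1-\Delta/R)\delta_e+(\Delta/R)Q,&\Delta\ge\beta.\end{cases}$$
In the first case, the closed ball of radius $\Delta$ around $(1-\Delta)e$ lies in $U_\lambda\cup\{e\}$. Hence $P_N$ is the Voronoi projection of $P$.

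In both cases $\mathsf{dl}_K(P,P_N)=\Delta$ and $\mathsf{dl}_K(P,Q)=r_1$. Thus $Q\in B(P,r_1)$, and (2.6) and (3.7) give the lower bound. Finally, $\delta_{(1+r_2)e}$ belongs to $B_N(P_N,r_2)$ and is at distance $r_2+\Delta$ from $P$. This forces equality in (3.6). ■

Taking $\Delta=\gamma=0$ shows that $\kappa$ is optimal for $d\ge2$. Taking $\gamma=0$ and $\Delta\uparrow\beta$ shows that $\Phi(1)$ is optimal in Corollary 3.1(ii). Taking $\Delta=0$ and $\gamma=-\theta\beta$ shows that, for $d\ge2$, no $\theta\in[0,\sqrt2-1)$ works in Corollary 3.1(iii).

The upper bounds with $k$ as in (3.1) use only the existence of segments and the inequality "$\le$" in (3.3). They therefore hold, with the same proofs, on compact geodesic spaces of nonnegative Alexandrov curvature, such as spheres and flat tori.

### 3.2 Other norms

For a norm on $\mathbb R^d$, let $\kappa_{\|\cdot\|}$ be the least constant such that
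$$\mathbb H\big(B(P_N,r),B_N(P_N,r)\big)\le\kappa_{\|\cdot\|}\,\beta_N$$
for all compact convex $\Xi$ and all $\Xi_N$, $P_N$ and $r$. Let
$$\omega:=\max_{\|u\|,\|v\|\le1}\frac{\|u+v\|+\|u-v\|}2-1$$
be the modulus of smoothness at 1. By convexity, the maximum is attained at unit vectors.

For $d\ge2$, Nordlander's theorem [9] provides unit vectors with $\|u\pm v\|\ge\sqrt2$, so $\sqrt2-1\le\omega\le1$. The equality $\omega=1$ means that $\|u\pm v\|=2$ for some unit vectors $u,v$. Equivalently, the unit ball has a parallelogram as a central section. The remaining norms are the uniformly non-square norms of James [4].

**Theorem 3.3 (When the factor 2 is needed)** *Let $d\ge2$ and consider compact convex supports.*

*(i) We have $1.02<\kappa_{\|\cdot\|}\le1+\dfrac1{3-2\omega}$.*

*(ii) We have $\kappa_{\|\cdot\|}=2$ if and only if the unit ball has a parallelogram as a central section.*

*(iii) If $\theta\ge0$ and $\mathbb H\big(B(P_N,r),B_N(P_N,r+\theta\beta_N)\big)\le\beta_N$ in every instance, then $\theta\ge\omega$.*

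**Proof.** *Upper bound.* The oval contains the open ball of radius $(1-\lambda)/(1+\lambda)$ around 0. It also contains the open ball of radius $s$ around $se$, where
$$s:=\frac{1-\lambda}{2-2(1-\omega)\lambda}\le\frac12.$$
Indeed, let $z=s(e+v)$ with $\|v\|<1$. Then $\|z-e\|\le s\|e-v\|+1-2s$, and so
$$\|z\|+\lambda\|z-e\|<2s(1-\lambda)+2\lambda s(1+\omega)+\lambda(1-2s)=1.$$
Thus $\min\{1+\lambda,\,2-2(1-\omega)\lambda\}$, for $0<\lambda<1$, defines an admissible function. It is at most $1+1/(3-2\omega)$, and Proposition 2.1 gives the upper bound in (i).

*Lower bound.* Take unit vectors $e,v$ with $\|e+v\|+\|e-v\|=2+2\omega$. Let $a$ and $\rho$ be the centre and radius of a largest open ball in $O_\lambda(e)$. Lemma 2.2, with $U=O_\lambda(e)$ and $R=r=1$, gives
$$\kappa_{\|\cdot\|}\ge(1-\lambda)/\rho. \tag{3.8}$$
We have $\|a\|\le1-\rho$. The points $z_\pm=a\pm\rho v$ lie in the closure of the oval and satisfy
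$$\|z_+\|+\|z_-\|\ge2\rho,\qquad\|z_\pm\mp v\|\le2(1-\rho).$$
Adding the two inequalities $\|z_\pm\|+\lambda\|z_\pm-e\|\le1$ yields $2\rho+\lambda(2+2\omega-4(1-\rho))\le2$. Therefore
$$\frac{1-\lambda}\rho\ge\frac{(1-\lambda)(1+2\lambda)}{1+(1-\omega)\lambda}=1+\omega\lambda+O(\lambda^2). \tag{3.9}$$
At $\lambda=1/10$ the middle expression exceeds $1.02$. This completes (i).

*Part (ii).* If $\omega<1$, then (i) gives $\kappa_{\|\cdot\|}<2$. If $\omega=1$, choose functionals $\phi,\psi$ of norm one with $\phi(e+v)=\psi(e-v)=2$. Then $\phi(e)=\psi(e)=1$ and $(\phi-\psi)(v)=2$. Every $z$ in the closure of the oval satisfies
$$1\ge\lambda(\|z\|+\|e-z\|)\ge\lambda\big(1+|(\phi-\psi)(z)|\big).$$
Applying this to $z_\pm$ gives $4\rho\le2(1-\lambda)/\lambda$. By (3.8), $\kappa_{\|\cdot\|}\ge2\lambda$ for every $\lambda<1$.

*Part (iii).* Apply Lemma 2.2 with $R=1$ and $r=1+\theta(\rho+\epsilon)\ge1+\theta\beta_N$. The hypothesis and (2.6) give
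$$(1-\epsilon)(1-\lambda)-\lambda\theta(\rho+\epsilon)\le\rho+\epsilon.$$
Letting $\epsilon\downarrow0$, we obtain $(1-\lambda)/\rho\le1+\theta\lambda$. Now use (3.9) and let $\lambda\downarrow0$. ■

By (iii) and Corollary 3.1, no norm in dimension $d\ge2$ needs a smaller enlargement of the radius than the Euclidean norm. We do not know whether the Euclidean norm also minimizes $\kappa_{\|\cdot\|}$.

### 3.3 Wasserstein balls of higher order

Let the norm be Euclidean and $1\le p<\infty$. Denote by $B^p$, $B_N^p$ and $\mathbb H_p$ the balls and the Hausdorff distance defined by the Wasserstein metric of order $p$. For $0\le\mu<1$, let $\rho_p(\mu)$ be the radius of a largest open ball in
$$O^p_\mu(e):=\{z\in\mathbb R^d:\|z\|^p+\mu\|z-e\|^p<1\}.$$

**Theorem 3.4** *For the Euclidean norm, compact convex $\Xi$ and $P_N\in\mathscr P(\Xi_N)$, the best constant in*
$$\mathbb H_p\big(B^p(P_N,r),B^p_N(P_N,r)\big)\le\kappa_p\beta_N$$
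*is $\kappa_p=\sup_{0\le\mu<1}(1-\mu)^{1/p}/\rho_p(\mu)$. For $p\ge2$, in every dimension,*
$$\kappa_p=\max_{1/2\le m\le1}2m\big(1-m^p+(1-m)^p\big)^{1/p}.$$
*In particular, $\kappa_2=\sqrt{32/27}$, and $\kappa_p\to2$ as $p\to\infty$.*

**Proof.** *Step 1: the centre.* The set $O^p_\mu(e)$ is convex and symmetric about $\mathbb Re$, so some largest ball has centre $se$ with $|s|<1$. If $s<0$, reflect the ball in $e^\perp$. A point of the reflected ball either lies in the original ball, or has the same norm as its mirror image and is no farther from $e$. Hence the reflected ball also lies in $O^p_\mu(e)$, and the centre can be taken on $[0,e]$.

*Step 2: the upper bound.* Finitely supported measures are again dense in the ball, because the $p$-th power of the metric is convex under mixtures. Use the linear program of Proposition 2.1 with $p$-th powers of distances and the budget $\sum_jm_j\|\eta_j-\xi_j\|^p$. For some $\lambda\ge0$, its value is an average of numbers
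$$t=\min_{\zeta\in\Xi_N}\{\|\zeta-\eta\|^p+\lambda(\|\zeta-\xi\|^p-D^p)\},\qquad D=\|\xi-\eta\|,$$
with $\xi\in\Xi_N$ and $\eta\in\Xi$. It suffices to show that $t\le(\kappa_p\beta_N)^p$.

Suppose that $t>0$. Since $t\le(1-\lambda)D^p$, there is $\theta\in(0,1]$ with $(\theta^p-\lambda\theta)D^p=t$. Put
$$\ell=\theta D,\qquad\mu=\lambda\theta^{1-p},\qquad e=(\xi-\eta)/D,\qquad\xi'=\eta+\ell e.$$
Then $t=(1-\mu)\ell^p$ and $0\le\mu<1$. Convexity of the $p$-th power gives
$$\|\zeta-\xi\|^p\le\big(\|\zeta-\xi'\|+(1-\theta)D\big)^p\le\theta^{1-p}\|\zeta-\xi'\|^p+(1-\theta)D^p.$$
It follows that $\|\zeta-\eta\|^p+\mu\|\zeta-\xi'\|^p\ge\ell^p$ for all $\zeta\in\Xi_N$. Thus $\eta+\ell\,O^p_\mu(e)$ contains no scenario. By Step 1, $\ell\rho_p(\mu)\le\beta_N$, as required.

*Step 3: sharpness.* Let $\Xi$ be the closed unit ball, and let $\Xi_N$ be a finite $\epsilon$-net of $\Xi\setminus O^p_\mu(e)$ containing $e$. Then $\beta_N\le\rho_p(\mu)+\epsilon$. We have $\delta_0\in B^p(\delta_e,1)$, whereas every $Q'\in B_N^p(\delta_e,1)$ satisfies $\mathbb E_{Q'}\|\zeta\|^p\ge1-\mu$.

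*Step 4: $p\ge2$.* The axis meets $O^p_\mu(e)$ in the segment from $-\sigma e$ to $e$, where $\sigma\in(0,1]$ solves $\sigma^p+\mu(1+\sigma)^p=1$. On the sphere with this diameter, $\|z\|^2$ and $\|z-e\|^2$ are affine in $\langle z,e\rangle$. Hence $\|z\|^p+\mu\|z-e\|^p$ is convex in $\langle z,e\rangle$ there. It equals 1 at both poles, so the sphere lies in the closure of the oval. With Step 1 this gives $\rho_p(\mu)=(1+\sigma)/2$.

The substitution $m=1/(1+\sigma)$ yields the stated formula. For $p=2$ the maximum is at $m=2/3$. For the limit, fix $m<1$, let $p\to\infty$, and then let $m\uparrow1$. ■

### 3.4 Consequences for the two-stage DRO

Write $F:=f+v$. Let $\vartheta^*$ be the optimal value of (1.1) with ambiguity set $B(P,r_1)$. Let $\vartheta^N$ and $x_N$ be the optimal value and an optimal solution with ambiguity set $B_N(P_N,r_2)$. The functions $k$ and $\Phi$ are those of Section 3.1.

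**Theorem 3.5** *Let $\Xi$ be compact and convex. Suppose that $F$ is continuous on $X\times\Xi$ and $L$-Lipschitz in $\xi$ for the Euclidean norm.*

*(i) With $\Delta=\mathsf{dl}_K(P,P_N)$,*
$$-L(\Delta+r_2-r_1)_+\le\vartheta^*-\vartheta^N\le L\beta_N\,\Phi\Big(\frac{\Delta+r_1-r_2}{\beta_N}\Big).$$

*(ii) Let $P=P_N$ and $r_1=r_2=r$. Let $\lambda_N$ minimize over $[0,1]$ the function*
$$G(\lambda):=L\lambda r+\mathbb E_{P_N}\Big[\max_{\zeta\in\Xi_N}\{F(x_N,\zeta)-L\lambda\|\zeta-\xi\|\}\Big].$$
*Then*
$$\vartheta^N\le\vartheta^*\le\sup_{Q\in B(P_N,r)}\mathbb E_Q[F(x_N,\xi)]\le\vartheta^N+L\,k(\lambda_N)\,\alpha_N(r).$$

*(iii) The function $\Phi$ in (i) cannot be lowered at any point. The function $k$ in (ii) cannot be lowered at any point of $(0,1)$, even if $\alpha_N(r)$ is replaced by $\beta_N$.*

**Proof.** Part (i) follows from Theorem 3.1 and the dual formula for $\mathsf{dl}_K$.

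In (ii), only the last inequality needs proof. Linear programming duality gives $\vartheta^N=\min_{\lambda\ge0}G(\lambda)$. For $\lambda\ge1$ the inner maximum equals $F(x_N,\xi)$, so $\vartheta^N=G(\lambda_N)$.

Take a finitely supported $Q\in B(P_N,r)$ and a coupling as in Proposition 2.1. Let $\zeta_j$ attain $t_{\lambda_N}(\xi_j,\eta_j)$. Lipschitz continuity gives
$$F(x_N,\eta_j)\le F(x_N,\zeta_j)-L\lambda_N\|\zeta_j-\xi_j\|+L\lambda_N\|\eta_j-\xi_j\|+L\,t_{\lambda_N}(\xi_j,\eta_j).$$
Sum with the weights $m_j$ and use (2.5), whose proof applies to every $\lambda\in[0,1]$. This gives $\mathbb E_Q[F(x_N,\xi)]\le G(\lambda_N)+Lk(\lambda_N)\alpha_N(r)$. Density extends the bound to all $Q$ in the ball.

For (iii), take $f=0$ and the second-stage problem
$$v(x,\xi)=\min\{Ly:\ y\ge\lambda\|\xi-e\|,\ y\ge1-\|\xi\|\}=LF_\lambda(\xi).$$
The lower bound in Theorem 3.2 came from (2.6), so $L$ times that bound is a lower bound for $\vartheta^*-\vartheta^N$.

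For the second assertion, use Lemma 2.2 with $U=U_\lambda$ and $R=r=1$. Then $\vartheta^N=G(\lambda)=L\lambda$, so we may take $\lambda_N=\lambda$. Moreover,
$$\vartheta^*-\vartheta^N\ge L(1-\epsilon)k(\lambda)\rho,\qquad\beta_N\le\rho+\epsilon.$$
Letting $\epsilon\downarrow0$ finishes the proof. ■

The number $L\lambda_N$ is the multiplier of the transport budget in the discretized problem. With $\alpha_N(r)$ replaced by $\min\{r,\beta_N\}$, part (ii) certifies $x_N$ for the original problem without evaluating the recourse cost outside the scenarios. The error term tends to zero as $\lambda_N\to1$.

## 4 Examples

**Example 4.1 (The interval of [2, Example 3.2])** Here $\Xi=[-2,2]$, $P_N=\delta_0$ and $r=1$. A widest gap between scenarios is $(0.7-2\epsilon,\,1.3)$, so $\beta_N=0.3+\epsilon$. Rounding $\delta_1$ and then mixing with the centre gives the upper estimate $0.6$ found in [2]. However,
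$$\tfrac12\delta_{0.7-2\epsilon}+\tfrac12\delta_{1.3}$$
lies in the discrete ball and is at distance $0.3+\epsilon$ from $\delta_1$. Since $\delta_{1-\epsilon}\in B(\delta_0,1)$, we have $\alpha_N(1)=\beta_N$. By Corollary 3.1(i), the Hausdorff distance is exactly $\beta_N$.

**Example 4.2 (Convexity cannot be dropped)** Let $0<\beta\le r$, $\Xi=\{0,r,r+\beta\}$, $\Xi_N=\{0,r+\beta\}$ and $P_N=\delta_0$. Then $\beta_N=\beta$. A member of $B_N(P_N,r)$ puts mass at most $r/(r+\beta)$ at $r+\beta$. Its distance from $\delta_r$ is therefore at least $2\beta r/(r+\beta)$. As $r/\beta\to\infty$, this shows that the factor 2 in (1.3) is tight for general supports.

**Example 4.3 (Regular grids)** Let $d\ge2$, $\Xi=[0,n]^d$ with an integer $n\ge2$, and $\Xi_N=\Xi\cap\mathbb Z^d$.

For the Euclidean norm, the error can exceed $\beta_N$ even on this grid. The point $w=(\frac32,\frac12,\dots,\frac12)$ is at distance $\beta_N=\sqrt d/2$ from the scenarios. Put $a=w/\|w\|$ and $\eta=w+\lambda\beta_Na$, which lies in $\Xi$ for small $\lambda>0$. Each scenario $\zeta$ nearest to $w$ satisfies $\|\zeta-\eta\|\ge\beta_N-\lambda\langle a,\zeta-w\rangle$. Hence
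$$\|\zeta-\eta\|+\lambda(\|\zeta\|-\|\eta\|)\ge\beta_N+\lambda(\|\zeta\|-\langle a,\zeta\rangle)-\lambda^2\beta_N .$$
None of these scenarios lies on $\mathbb Rw$, so the right side exceeds $\beta_N$ for small $\lambda>0$. For the other scenarios, the left side exceeds $\beta_N$ by continuity. Thus $t_\lambda(0,\eta)>\beta_N$. Taking expectations in (2.4) shows that $\delta_\eta\in B(\delta_0,\|\eta\|)$ is farther than $\beta_N$ from $B_N(\delta_0,\|\eta\|)$.

For the $\ell_1$ norm, the minimum in (2.4) separates over the coordinates. Lemma 2.1, applied in each coordinate, gives $w\in\Xi$ with
$$t_\lambda(\xi,\eta)\le(1-\lambda^2)\operatorname{dist}(w,\Xi_N),\qquad\|w-\xi\|_1\le\|\eta-\xi\|_1.$$
These are the only properties of $w$ used in Proposition 2.1. Hence $\mathbb H\big(B(P_N,r),B_N(P_N,r)\big)=\alpha_N(r)$. The same holds for every product grid on a box, although the $\ell_1$ constant over all scenario sets is 2.

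## Appendix

**Proof of Lemma 3.2.** For $d=1$ the assertions follow by maximizing $1-\lambda^2+\lambda\tau$. Let $d\ge2$.

*Step 1: the value $\Phi(0)$.* As $\lambda$ increases from 0 to 1, $c$ increases from $1/\sqrt2$ to 1. Differentiating (3.1) gives
$$\frac{d\log k}{dc}=\frac4{2c+1}+\frac2{2c-1}-\frac2c-\frac1{1-c^2}=\frac{(2-c-2c^2)(2c^2+1)}{c(1-c^2)(4c^2-1)}. \tag{A.1}$$
Hence $k$ is largest at $c=(\sqrt{17}-1)/4$. At this point
$$\frac{(2c+1)^2(2c-1)}{2c^2}=\frac{3+11\sqrt{17}}{16},\qquad\frac{1-c}{1+c}=\sqrt{17}-4.$$
Thus $\Phi(0)=\kappa$.

*Step 2: the threshold $1-\sqrt2$.* Taking $u=\lambda/\sqrt2$ in (3.2) gives
$$\begin{aligned}(1+\lambda)k(\lambda)^2&\le(1-\lambda)\Big(1+2\sqrt2\,\lambda+\tfrac52\lambda^2+\tfrac{\sqrt2}2\lambda^3\Big)\\&\le1+(2\sqrt2-1)\lambda\\&\le(1+\lambda)\big(1+(\sqrt2-1)\lambda\big)^2 .\end{aligned}$$
Thus $k(\lambda)\le1+(\sqrt2-1)\lambda$, and $\Phi(\tau)=1$ for $\tau\le1-\sqrt2$.

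At $c=1/\sqrt2$, the expression (A.1) equals $4(\sqrt2-1)$, and $d\lambda/dc=4$. Hence $k'(0)=\sqrt2-1$, and $\Phi(\tau)>1$ for $\tau>1-\sqrt2$.

*Step 3: the value $\Phi(1)$.* Taking $u=2/5$ in (3.2) gives $(1+\lambda)k(\lambda)^2\le(1-\lambda)(1.96+4.9\lambda^2)$. We have the exact identity
$$\begin{aligned}&(1+\lambda)(1.58-\lambda)^2-(1-\lambda)(1.96+4.9\lambda^2)\\&\qquad=(\lambda-0.69)^2(5.9\lambda+1.082)+0.0212598-0.01943\lambda,\end{aligned}$$
whose right side is positive on $[0,1]$. Hence $\Phi(1)<1.58$.

For the lower bound take $\lambda=7/\sqrt{99}$. Then $c=3/\sqrt{11}$ and $\rho=6\sqrt2/25$, so
$$\Phi(1)\ge\lambda+\frac{1-\lambda}{\rho}>1.577.\qquad■$$
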